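\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}

\newcommand{\tp}{\mathsf{T}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\St}{\mathcal{S}_\tau}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\bar{\mathbf{1}}}
\newcommand{\di}{{\underline{i}}}
\newcommand{\opt}{\mathrm{opt}}
\DeclareMathOperator{\tr}{tr}
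\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\diag}{blkdiag}

\title{An Elementary Derivation of the Optimal Controller for\\ Dynamically Decoupled Agents with Processing Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\Htwo$ output-feedback problem for dynamically decoupled continuous-time linear agents that share a cost and exchange measurements along the paths of a directed graph, with a common delay. Kashyap and Lessard solved it by combining a structured Youla parameterization with the loop-shifting theory of delay systems. We give a direct proof under the same Riccati assumptions, for any graph, any delay, and possibly unstable agents. The local Kalman filters reduce the problem to one deterministic regulator per agent, in which some inputs are switched on late. One integration by parts solves each regulator. The proof also gives uniqueness and the optimal cost. We recover the published optimal Youla parameter exactly. The published realization of the controller needs an extra matrix exponential in its coupling term, and a two-agent example shows that this factor cannot be omitted.
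\end{abstract}

\section{Introduction}\label{sec:intro}

Vehicles in a formation move independently but are judged on their joint behavior. Each one sees its own sensors at once and hears from some of the others later. A standard model for such a team of $N$ agents is
\begin{equation}\label{plant}
\bmat{\dot x\\ z\\ y}=\bmat{A&B_1&B_2\\ C_1&0&D_{12}\\ C_2&D_{21}&0}\bmat{x\\ w\\ u}.
\end{equation}
The state $x$, disturbance $w$, input $u$, and measurement $y$ have one block per agent, and $A,B_1,B_2,C_2,D_{21}$ are block-diagonal. The matrices $C_1$ and $D_{12}$ may be full. Given a directed graph and a delay $\tau\ge0$, Agent $i$ must use a policy
\begin{equation}\label{policy}
u_i=\cK_{ii}(s)y_i+\sum_{j\to i}e^{-s\tau}\cK_{ij}(s)y_j,
\end{equation}
where $j\to i$ means that $j\ne i$ and some directed path leads from $j$ to $i$. The goal is to stabilize the plant and minimize the $\Htwo$ norm from $w$ to $z$. The main theorem of Kashyap and Lessard \cite[Thm.~12]{KL} expresses the optimal Youla parameter and controller through Riccati solutions, delays, and finite impulse response (FIR) blocks.

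\paragraph{Main contribution.}
We give a simpler proof of that theorem under its original hypotheses (Assumption~\ref{ass}), with one necessary correction to its controller formula (Remark~\ref{rem:fix}). The idea is to follow an impulse in the innovation of Agent $i$. For $\tau$ seconds only Agent $i$ can react to it. Afterwards all of its descendants can, and they use their ordinary linear quadratic regulator (LQR). We write this trajectory down and certify it with a costate.

The proof in \cite{KL} calls on the Youla parameterization theorem, quadratic invariance, the loop-shifting theorem of \cite{MPS12} with its inner factor and orthogonal decomposition, and the solution of the output-feedback $\Htwo$ problem. It then inverts a chain of linear fractional transformations. We invoke none of these results. Beyond basic linear systems theory, we need only the stabilizing solution of a Riccati equation and three textbook facts about Hardy spaces. The same argument covers $\tau=0$ \cite[Thm.~8]{KL}, and it yields uniqueness and the optimal cost.

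Section~\ref{sec:prelim} states the problem and Section~\ref{sec:opt} its solution. Section~\ref{sec:agent} lists the equations run by each agent. Section~\ref{sec:cost} gives the cost and an example, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendices.

\subsection{Literature review}

The closest work is \cite{KL}, together with its precursors for zero delay \cite{KL19} and for stable agents \cite{KL20}. Our ingredients are known individually, and our contribution is the short route through them.

Rewriting an output-feedback problem in terms of innovations is the classical separation argument \cite{Wonham,ZDG}. Taking closed-loop responses as the variables is the viewpoint of system level synthesis \cite{WMD}, and our stability argument is the usual one with coprime factors \cite{ZDG}. Splitting a structured $\Htwo$ cost by columns appears in \cite{SP,KimLall,YWA} and in \cite{KL} itself.

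For centralized systems with several delays, Moelja and Meinsma \cite{MM} reduce $\Htwo$ control to a regulator problem, which they solve by splitting the time axis at the delays. Lemma~\ref{lem:lq} follows that idea and uses classical Hamiltonian arguments. The modified plant and FIR blocks in the final formulas are due to Mirkin, Palmor, and Shneiderman \cite{MPS11,MPS12}. So are their link with the delay-free Riccati equation and the expression for the cost of delay. We take only definitions from those papers and prove every property that we use.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Transfer matrices.}
Transfer matrices are analytic on some right half-plane and real for real $s$. Two are identified if they agree on a right half-plane. One is \emph{proper} if it is bounded on $\Re s>\alpha$ for some $\alpha$, and \emph{strictly proper} if its supremum there tends to zero as $\alpha\to\infty$. We write
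\[
\left[\begin{array}{c|c}A&B\\\hline C&D\end{array}\right]:=D+C(sI-A)^{-1}B,
\]
also when the four entries are proper functions of $s$. A matrix is \emph{Hurwitz} if its eigenvalues have negative real parts. Signals and their Laplace transforms share a symbol.

The spaces $\Htwo$ and $\Hinf$ are the Hardy spaces of $\Re s>0$. The norm $\|\cdot\|_2$, possibly infinite, comes from $\langle\mathcal F,\mathcal G\rangle=\frac1{2\pi}\int\tr(\mathcal F^*\mathcal G)\,d\omega$ on the imaginary axis. We use the following standard facts \cite{Hoffman}.
\begin{enumerate}[(H1)]
\item The Laplace transform is an isometry of $L_2[0,\infty)$ onto $\Htwo$. An $L_2$ signal vanishes on $[0,\tau)$ if and only if its transform is $e^{-s\tau}$ times a proper function.
\item An element of $\Hinf$ with finite $\|\cdot\|_2$ belongs to $\Htwo$.
\item A strictly proper rational function with all poles in $\Re s>0$ is orthogonal to $\Htwo$.
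\end{enumerate}

\paragraph{Block indexing.}
The dimensions of $x,u,y$ are $n,m,p$, and those of Agent $i$ are $n_i,m_i,p_i$. The list $\di$ consists of $i$ followed by its \emph{strict descendants}, the agents $j$ with $i\to j$. Subscripts select blocks, and a colon selects all of them. Suppose the block rows and columns of $M^1,\dots,M^N$ are labeled by agents. To \emph{stack} these matrices, extend each $M^i$ by zeros to all $N$ labels and place the results along a block diagonal. We call the $i$th position on that diagonal \emph{copy} $i$.

\subsection{Delay}

Let $\St$ be the set of proper $N\times N$ block transfer matrices whose $(i,j)$ block, for $i\neq j$, is $e^{-s\tau}$ times a proper matrix if $j\to i$ and is zero otherwise. This set contains the proper block-diagonal matrices. It is closed under compatible sums and products, because paths concatenate. Moreover,
\begin{equation}\label{inv}
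\cZ\in\St\text{ strictly proper}\quad\Longrightarrow\quad(I-\cZ)^{-1}\in\St.
\end{equation}
Indeed, the Neumann series shows that the inverse is proper and has the required zero blocks. If $\cZ_d$ is the block-diagonal part of $\cZ$, the factor $e^{-s\tau}$ comes from
\[
(I-\cZ)^{-1}=(I-\cZ_d)^{-1}+(I-\cZ)^{-1}(\cZ-\cZ_d)(I-\cZ_d)^{-1}.
\]
We also need two delay matrices, which act on the inputs and on the states of $\di$, respectively:
\begin{equation}\label{theta}
\Lambda^i:=\diag\bigl(I_{m_i},\{e^{-s\tau}I_{m_j}\}_{i\to j}\bigr),\qquad
\Theta^i:=\diag\bigl(I_{n_i},\{e^{-s\tau}e^{A_{jj}\tau}\}_{i\to j}\bigr).
\end{equation}

\subsection{Problem statement}

Let $\cP=\bmat{\cP_{11}&\cP_{12}\\ \cP_{21}&\cP_{22}}$ be the map $(w,u)\mapsto(z,y)$ of \eqref{plant}. As in \cite{KL}, $\cK$ \emph{stabilizes} $\cP$ if $\bmat{I&-\cP_{22}\\-\cK&I}^{-1}\in\Hinf$. The problem is
\begin{equation}\label{optK}
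\begin{aligned}
\text{minimize}\quad&J(\cK):=\bigl\|\cP_{11}+\cP_{12}\cK(I-\cP_{22}\cK)^{-1}\cP_{21}\bigr\|_2^2\\
\text{subject to}\quad&\cK\in\St\text{ and $\cK$ stabilizes $\cP$.}
\end{aligned}
\end{equation}

\begin{defn}\label{def:ric}
A quadruple $(A,B,C,D)$ meets the \emph{Riccati assumptions} if (R1) $D^\tp D\succ0$, (R2) $(A,B)$ is stabilizable, and (R3) $\bmat{A-sI&B\\C&D}$ is injective for every $s$ on the imaginary axis.
\end{defn}

\begin{assumption}\label{ass}
The quadruple $(A,B_2,C_1,D_{12})$ and each quadruple $(A_{ii}^\tp,C_{2,ii}^\tp,B_{1,ii}^\tp,D_{21,ii}^\tp)$ meet the Riccati assumptions.
\end{assumption}

\subsubsection{Riccati equations}

We write $(X,F)=\Ric(A,B,C,D)$ if $X$ is symmetric, $A+BF$ is Hurwitz, and
\begin{equation}\label{are}
A^\tp X+XA+C^\tp C+(XB+C^\tp D)F=0,\qquad F=-(D^\tp D)^{-1}(B^\tp X+D^\tp C).
\end{equation}
There is at most one such pair. Under the Riccati assumptions it exists and $X\succeq0$ \cite[Ch.~13]{ZDG}. Define
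\begin{align}
(Y^i,(L^i)^\tp)&:=\Ric(A_{ii}^\tp,C_{2,ii}^\tp,B_{1,ii}^\tp,D_{21,ii}^\tp),\label{filter}\\
(X^i,F^i)&:=\Ric(A_{\di\di},B_{2,\di\di},C_{1,:\di},D_{12,:\di}),\label{control}
\end{align}
and put $Y:=\diag(\{Y^i\})$ and $L:=\diag(\{L^i\})$. The quadruple in \eqref{control} inherits (R1) and (R3), since a null vector could be extended by zeros. It inherits (R2) because a block-diagonal pair is stabilizable exactly when each block is. For the same reason, we can fix a block-diagonal $F_d$ with $A+B_2F_d$ Hurwitz.

Apply the formulas of Appendix~\ref{app:gamma} to the quadruple in \eqref{control}, with undelayed input $u_i$ and measurement matrix $C_{2,i\di}$. They give matrices $\tilde B^i,\tilde C^i,\Xi^i$ and FIR systems $\Pi_u^i,\Pi_b^i$. Set
\[
(\tilde X^i,\tilde F^i):=\Ric(A_{\di\di},\tilde B^i,\tilde C^i,D_{12,:\di}).
\]
Appendix~\ref{app:lq} proves that all these objects exist.

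\section{Optimal controller}\label{sec:opt}

\subsection{Parameterization of stabilizing controllers}

Our variables are the maps from the innovation to the state estimate and to the input. Call $\Phi=(\Phi_x,\Phi_u)$ a \emph{response} if both entries lie in $\Hinf\cap\St$ and
\begin{equation}\label{resp}
(sI-A)\Phi_x=B_2\Phi_u-L.
\end{equation}
Write $\Phi_y:=I+C_2\Phi_x$ and $\Phi_z:=C_1\Phi_x+D_{12}\Phi_u$. Responses also describe the convex problem posed in \cite{KL} for the Youla parameter,
\begin{equation}\label{optQ}
\text{minimize}\quad\|\cT_{11}+\cT_{12}\cQ\cT_{21}\|_2^2\qquad\text{subject to}\quad\cQ\in\Hinf\cap\St.
\end{equation}
Here, with $A_L:=A+LC_2$ and $B_L:=B_1+LD_{21}$,
\begin{equation}\label{T}
\bmat{\cT_{11}&\cT_{12}\\ \cT_{21}&0}:=
\left[\begin{array}{cc|cc}
A+B_2F_d&-B_2F_d&B_1&B_2\\ 0&A_L&B_L&0\\\hline
C_1+D_{12}F_d&-D_{12}F_d&0&D_{12}\\ 0&C_2&D_{21}&0
\end{array}\right].
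\end{equation}

\begin{lem}\label{lem:param}
Under Assumption~\ref{ass}, the formulas $\cK=\Phi_u\Phi_y^{-1}$ and $\cQ=\Phi_u-F_d\Phi_x$ map the responses bijectively onto the feasible sets of \eqref{optK} and \eqref{optQ}, respectively. Both objectives equal
\begin{equation}\label{sep}
\tr(C_1YC_1^\tp)+\|\Phi_zD_{21}\|_2^2.
\end{equation}
If this value is finite, then $\Phi_x,\Phi_u\in\Htwo$.
\end{lem}

\begin{proof}
\emph{Feasible sets.} The map $\Phi\mapsto\cQ$ has the inverse
\begin{equation}\label{Qinv}
\Phi_x=(sI-A-B_2F_d)^{-1}(B_2\cQ-L),\qquad\Phi_u=F_d\Phi_x+\cQ.
\end{equation}
Next let $\cR:=(sI-A_L)^{-1}$, $\cM:=I+C_2\cR L$, and $\cN:=C_2\cR B_2=\cM\cP_{22}$. These are stable and block-diagonal. Equation \eqref{resp} and the definition of $\Phi_y$ are together equivalent to
\begin{equation}\label{bezout}
\Phi_x=\cR(B_2\Phi_u-L\Phi_y),\qquad\cM\Phi_y-\cN\Phi_u=I.
\end{equation}
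So in any response $\Phi_x$ is strictly proper and in $\Htwo$, and $\Phi_u\Phi_y^{-1}\in\St$ by \eqref{inv}. Since responses exist by \eqref{Qinv}, we also see that $\bmat{\cM&\cN}$ has a right inverse in $\Hinf$.

Given $\cK\in\St$, exactly one solution of \eqref{bezout} has $\Phi_u=\cK\Phi_y$, namely the one with $\Phi_y=(\cM-\cN\cK)^{-1}$. It lies in $\St$ by \eqref{inv}, and
\[
\bmat{I&-\cP_{22}\\-\cK&I}^{-1}=\bmat{0&0\\0&I}+\bmat{\Phi_y\\ \Phi_u}\bmat{\cM&\cN}.
\]
Hence $\cK$ stabilizes $\cP$ if and only if $\Phi_y,\Phi_u\in\Hinf$, that is, if and only if $\Phi$ is a response.

\emph{Objectives.} Put $\cE:=\cR B_L$, $e:=\cE w$, and $\eta:=C_2e+D_{21}w=\cT_{21}w$. Then $(sI-A)e=B_1w+L\eta$. By \eqref{resp}, the signals $x=e+\Phi_x\eta$, $u=\Phi_u\eta$, and $y=\Phi_y\eta$ satisfy \eqref{plant} and $u=\cK y$. They also satisfy \eqref{T} with state $(x,e)$, input $(w,\cQ\eta)$, and output $(z,\eta)$. Both closed-loop maps therefore equal $C_1\cE+\Phi_z\cT_{21}$.

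The equations behind \eqref{filter} read $A_LY+YA_L^\tp+B_LB_L^\tp=0$ and $B_LD_{21}^\tp=-YC_2^\tp$. The first gives $\|C_1\cE\|_2^2=\tr(C_1YC_1^\tp)$. On the imaginary axis they give $\cE\cE^*=\cR Y+Y\cR^*$ and $\cE D_{21}^\tp=-\cR YC_2^\tp$, whence
\[
\cE\cT_{21}^*=Y\cR^*C_2^\tp,\qquad\cT_{21}\cT_{21}^*=D_{21}D_{21}^\tp\succ0.
\]
Thus $\|\Phi_z\cT_{21}\|_2=\|\Phi_zD_{21}\|_2$. If this norm is infinite, so are the objectives. Otherwise $\Phi_z\in\Htwo$ by (H2), and $\Phi_u\in\Htwo$ because $D_{12}$ is injective. The cross term $\langle\Phi_z\cT_{21},C_1\cE\rangle=\langle\Phi_z,C_1Y\cR^*C_2^\tp\rangle$ then vanishes by (H3).
\end{proof}

\subsection{Optimal controller for an arbitrary delay}

Let $\bar A,\bar B,\bar C,\bar F_d$ be $I_N\otimes A$, $I_N\otimes B_2$, $I_N\otimes C_2$, $I_N\otimes F_d$, and let $\one_k$ be the block column of $N$ copies of $I_k$. Let $\bar L,\tilde B,\tilde F,\bar\Pi_u,\bar\Pi_b,\bar\Lambda,\bar\Theta$ be the stacks of $L^i,\tilde B^i,\tilde F^i,\Pi_u^i,\Pi_b^i,\Lambda^i,\Theta^i$. The rows of $\Pi_b^i$ carry the label $i$.

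\begin{thm}\label{thm:main}
Suppose Assumption~\ref{ass} holds. For every directed graph, every $\tau\ge0$, and every block-diagonal $F_d$ with $A+B_2F_d$ Hurwitz, the unique solution of \eqref{optQ} is
\begin{equation}\label{Qopt}
\cQ_\opt=\left[\begin{array}{cc|c}
\bar A+\bar L\bar C&\tilde B\tilde F-\bar L\bar\Pi_b\tilde F-\bar B\bar\Pi_u\tilde F&0\\
\bar L\bar C&\bar A+\tilde B\tilde F-\bar L\bar\Pi_b\tilde F&-\bar L\one_p\\\hline
\rule{0pt}{2.6ex}\one_m^\tp\bar\Lambda\bar F_d&\one_m^\tp\bar\Lambda(\bar\Pi_u\tilde F-\bar F_d)&0
\end{array}\right],
\end{equation}
and the unique solution of \eqref{optK} is
\begin{equation}\label{Kopt}
\cK_\opt=\left[\begin{array}{c|c}
\bar A+\tilde B\tilde F+\bar L\bar C\one_n\one_n^\tp\bar\Theta-\bar L\bar\Pi_b\tilde F&-\bar L\one_p\\\hline
\rule{0pt}{2.6ex}\one_m^\tp\bar\Lambda\bar\Pi_u\tilde F&0
\end{array}\right].
\end{equation}
\end{thm}

\begin{proof}
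See Appendix~\ref{app:main}.
\end{proof}

\begin{rem}\label{rem:fix}
Formula \eqref{Qopt} is \cite[Eq.~(17)]{KL}. Formula \eqref{Kopt} is \cite[Eq.~(18)]{KL}, except that the latter has a pure delay in place of $\bar\Theta$, without the factors $e^{A_{jj}\tau}$ of \eqref{theta}. The two agree when $\tau=0$. Section~\ref{sec:example} gives an instance in which the version without these factors does not solve \eqref{optK}.
\end{rem}

\begin{rem}
When $\tau=0$, we have $\tilde B^i=B_{2,\di\di}$, $\tilde F^i=F^i$, and $\Pi_b^i=0$, while $\Pi_u^i,\Lambda^i,\Theta^i$ are identities. The first state block of \eqref{Qopt} is then never excited, and Theorem~\ref{thm:main} reduces to \cite[Thm.~8]{KL}.
\end{rem}

\section{Agent-level controllers}\label{sec:agent}

In copy $i$ of the state of \eqref{Kopt}, only the blocks labeled by $\di$ are excited. Collect them in a vector $q^i$ stored by Agent $i$. Read row by row, \eqref{Kopt} becomes
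\begin{align*}
\eta_i&=y_i-C_{2,ii}\Bigl(q^i_i+e^{-s\tau}e^{A_{ii}\tau}\sum_{k\to i}q^k_i\Bigr)+\Pi_b^i\tilde F^iq^i,\\
sq^i&=(A_{\di\di}+\tilde B^i\tilde F^i)q^i-L_{\di i}\eta_i,\\
u_i&=(\Pi_u^i\tilde F^iq^i)_i+e^{-s\tau}\sum_{k\to i}(\Pi_u^k\tilde F^kq^k)_i.
\end{align*}
The first line forms the local innovation. The second generates the reaction to it of Agent $i$ and its descendants. The third adds up the reactions requested of Agent $i$. These equations realize the transfer matrix $\cK_\opt$. We do not rederive the particular block diagrams of \cite[\S4]{KL}.

\section{Characterizing the cost}\label{sec:cost}

Let $\Xi^i_{ii}$ denote the leading $n_i\times n_i$ block of $\Xi^i$.

\begin{thm}\label{thm:cost}
In the setting of Theorem~\ref{thm:main}, let $\cK$ be feasible for \eqref{optK} and let $\cQ$ correspond to it through Lemma~\ref{lem:param}. Then
\[
J(\cK)=\tr(C_1YC_1^\tp)+\sum_{i=1}^N\tr\bigl((L^iD_{21,ii})^\tp\,\Xi^i_{ii}\,L^iD_{21,ii}\bigr)+\|\cT_{12}(\cQ-\cQ_\opt)D_{21}\|_2^2.
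\]
Adding edges or reducing $\tau$ can only decrease $\Xi^i_{ii}$ in the semidefinite order, and $\Xi^i=X^i$ when $\tau=0$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:cost}.
\end{proof}

Taking the given graph or the complete graph, with or without delay, gives the four optimal costs compared in \cite[\S5]{KL} and their ordering.

\subsection{A two-agent example}\label{sec:example}

We show that the correction in Remark~\ref{rem:fix} is needed. Take the graph $1\to2$, any $\tau>0$, and scalar agents
\[
\dot x_i=-x_i+w_{i1}+u_i,\qquad y_i=x_i+w_{i2},\qquad z=(x_1-x_2,\,u_1,\,u_2).
\]
Assumption~\ref{ass} holds, and
\[
L^1=L^2=F^2=1-\sqrt2,\qquad F^1=-c\bmat{1&-1\\-1&1},\qquad c=\tfrac12(\sqrt3-1).
\]
Let $\Phi$ be the optimal response, constructed in Appendix~\ref{app:main}. Both $\Phi_u$ and $\Phi_y$ are lower triangular, so
\[
(\cK_\opt)_{21}=\frac{\Phi_{u,21}}{\Phi_{y,11}}-\frac{\Phi_{u,22}\,\Phi_{y,21}}{\Phi_{y,11}\,\Phi_{y,22}}.
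\]
By \eqref{cols} and the computation after it, deleting $e^{A_{22}\tau}=e^{-\tau}$ from \eqref{Kopt} multiplies $\Phi_{y,21}$ by $e^\tau$ in this expression and changes nothing else.

The second column of $\Phi$ is an ordinary LQR response, so $\Phi_{u,22}=-(\sqrt2-1)^2/(s+\sqrt2)\ne0$. In the first column, Lemma~\ref{lem:lq} gives $x(\tau)\ne0$, while $x_2(\tau)=0$. Hence $\dot x_2(\tau^+)=c\,x_1(\tau)\ne0$, and $\Phi_{y,21}=\Phi_{x,21}\ne0$. The controller without the factor thus differs from the unique optimum.

\section{Conclusion}\label{sec:conc}

For decoupled agents with a common delay, and under the usual Riccati assumptions, the optimal controller superposes one reaction per local innovation. Each reaction follows a Hamiltonian flow for $\tau$ seconds and a delay-free LQR trajectory afterwards. Its optimality is settled without any modified plant. The loop-shifting formulas describe the same trajectory in different coordinates.

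\appendix

\section{Definition of the delay-dependent data}\label{app:gamma}

In this appendix and the next, $(A,B,C,D)$ is any quadruple meeting the Riccati assumptions, $(X,F)=\Ric(A,B,C,D)$, and $C_y$ is any measurement matrix. The input has an undelayed part $u_0$ and a possibly empty delayed part $u_\tau$. We split the columns of $B,D$ and the rows of feedback gains accordingly, and put $\Lambda:=\diag(I,e^{-s\tau}I)$.

First suppose $D^\tp D=I$. With $P:=I-D_0D_0^\tp$, let
\[
H:=\bmat{A-B_0D_0^\tp C&-B_0B_0^\tp\\-C^\tp PC&-(A-B_0D_0^\tp C)^\tp},\qquad
G:=\bmat{B_\tau\\-C^\tp D_\tau},\qquad
\Sigma=\bmat{\Sigma_{11}&\Sigma_{12}\\ \Sigma_{21}&\Sigma_{22}}:=e^{H\tau}.
\]
Define $\Psi$ and $\Xi$ by
\begin{equation}\label{psi}
\Sigma^{-1}\bmat{I\\X}=\bmat{I\\ \Xi}\Psi.
\end{equation}
The loop-shifting data of \cite{MPS12}, which form the output of the map $\Gamma$ in \cite{KL}, are\footnote{The transpose on $B_0$ in $\Pi_u$ is missing in \cite[App.~A]{KL} and present in \cite[App.~A]{KL20}.}
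\begin{align*}
\tilde B&:=\bmat{B_0&\Sigma_{22}^\tp B_\tau+\Sigma_{12}^\tp C^\tp D_\tau},&
\tilde C&:=PC\Sigma_{22}^{-\tp}+D_0\bigl(D_0^\tp C-B_0^\tp\Sigma_{21}^\tp\Sigma_{22}^{-\tp}\bigr),\\
\Pi_u&:=\bmat{I&\bmat{D_0^\tp C&B_0^\tp}\Pi\\0&I},&
\Pi_b&:=\bmat{0&\bmat{C_y&0}\Pi},
\end{align*}
where
\[
\Pi(s):=(sI-H)^{-1}(\Sigma^{-1}-e^{-s\tau}I)G=\int_0^\tau e^{H(t-\tau)}G\,e^{-st}\,dt.
\]
We show below that $\Psi$ and $\Sigma_{22}$ are invertible.

For general $D$, take the Cholesky factorization $D^\tp D=S^\tp S$ with $S$ upper triangular. Compute all of the above for $(A,BS^{-1},C,DS^{-1})$. Then replace $\tilde B$, $\Pi_u$, $\Pi_b$ by $\tilde BS$, $\Lambda^{-1}S^{-1}\Lambda\Pi_uS$, $\Pi_bS$. The factor $\Lambda^{-1}S^{-1}\Lambda$ is proper because $S$ is upper triangular.

\section{A regulator with late inputs}\label{app:lq}

A \emph{trajectory} is a solution of $\dot x=Ax+Bu$, $z=Cx+Du$. It is \emph{admissible from} $x_0$ if $x(0)=x_0$, both $x$ and $u$ lie in $L_2[0,\infty)$, and $u_\tau=0$ on $[0,\tau)$.

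\begin{lem}\label{lem:lq}
The matrix $\Psi$ is invertible and $\Xi$ is symmetric. For each $x_0$ there is an admissible trajectory $(x,u,z)$, linear in $x_0$ and exponentially decaying, with $x(\tau)=\Psi^{-1}x_0$ and $u=Fx$ on $[\tau,\infty)$, such that every trajectory $(x',u',z')$ admissible from $x_0$ satisfies
\begin{equation}\label{pyth}
\|z'\|_2^2=x_0^\tp\Xi x_0+\|z'-z\|_2^2.
\end{equation}
The last term vanishes only if $(x',u')=(x,u)$.
\end{lem}

\begin{proof}
Replacing $u$ by $Su$ preserves admissibility, so assume $D^\tp D=I$. Put $\Omega:=\bmat{0&I\\-I&0}$. Suppose $\zeta=(x,\lambda)$ and $u$ satisfy
\begin{equation}\label{ham}
\dot\zeta=H\zeta+Gu_\tau,\qquad u_0=-\bmat{D_0^\tp C&B_0^\tp}\zeta.
\end{equation}
With $z=Cx+Du$, these equations say that $\dot x=Ax+Bu$, $\dot\lambda=-A^\tp\lambda-C^\tp z$, and $B_0^\tp\lambda+D_0^\tp z=0$. Hence, for any trajectory $(x',u',z')$,
\begin{equation}\label{key}
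z^\tp z'+\frac{d}{dt}(\lambda^\tp x')=(B^\tp\lambda+D^\tp z)^\tp u'=(u_\tau+G^\tp\Omega\zeta)^\tp u'_\tau.
\end{equation}
In the same notation, \eqref{are} gives
\begin{equation}\label{hamare}
F_\tau=-G^\tp\Omega\bmat{I\\X},\qquad H\bmat{I\\X}+GF_\tau=\bmat{I\\X}(A+BF).
\end{equation}
In the second identity, the top row holds for any $X$ once $F=-(B^\tp X+D^\tp C)$, and the bottom row is the Riccati equation.

For any vector $q$, define
\[
\zeta(t):=\begin{cases}
e^{H(t-\tau)}\bmat{I\\X}q,&0\le t\le\tau,\\[3mm]
\bmat{I\\X}e^{(A+BF)(t-\tau)}q,&t\ge\tau,
\end{cases}
\qquad
u_\tau(t):=\begin{cases}0,&t<\tau,\\F_\tau x(t),&t\ge\tau,\end{cases}
\]
and take $u_0$ from \eqref{ham}. By \eqref{hamare}, this solves \eqref{ham}. So it is an exponentially decaying trajectory, admissible from $x(0)=\Psi q$, with $u=Fx$ on $[\tau,\infty)$.

Let $(x',u',z')$ be admissible from any initial state. The right side of \eqref{key} vanishes before time $\tau$ because $u'_\tau=0$, and afterwards by \eqref{hamare}. Also $\lambda^\tp x'\to0$, since this function and its derivative are integrable. Integration gives
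\begin{equation}\label{pair}
\langle z,z'\rangle=\lambda(0)^\tp x'(0).
\end{equation}

An $L_2$ trajectory with zero initial state and zero output is itself zero, by (R3) applied to its Fourier transform. If $\Psi q=0$, then \eqref{pair} with $z'=z$ gives $z=0$, and so $q=x(\tau)=0$. Thus $\Psi$ is invertible.

Now take $q=\Psi^{-1}x_0$, so that $\lambda(0)=\Xi x_0$ by \eqref{psi}. Applying \eqref{pair} to two trajectories of this kind shows that $\Xi$ is symmetric. For any competitor from $x_0$, it gives $\langle z,z'\rangle=\|z\|_2^2=x_0^\tp\Xi x_0$, which implies \eqref{pyth}. If $z'=z$, the difference of the two trajectories has zero initial state and zero output, so it vanishes.
\end{proof}

This completes the optimization. The next lemma only rewrites the minimizer in the notation of Theorem~\ref{thm:main}.

\begin{lem}\label{lem:form}
The matrix $\Sigma_{22}$ is invertible, and $(\tilde X,\tilde F)=\Ric(A,\tilde B,\tilde C,D)$ exists. Let $\tilde x(t):=e^{(A+\tilde B\tilde F)t}x_0$. The minimizer of Lemma~\ref{lem:lq} satisfies $x(t+\tau)=\Psi^{-1}\tilde x(t)$ for $t\ge0$ and, in the Laplace domain,
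\begin{equation}\label{form}
u=\Lambda\Pi_u\tilde F\tilde x,\qquad C_yx=(C_y-\Pi_b\tilde F)\tilde x.
\end{equation}
\end{lem}

\begin{proof}
Normalizing $D$ multiplies $u$, $\tilde F$, and $\Lambda\Pi_u\tilde F$ on the left by $S$, and it preserves $\tilde X$, $\tilde B\tilde F$, and $\Pi_b\tilde F$. So assume again that $D^\tp D=I$.

\emph{Invertibility.} Suppose $\Sigma_{22}\mu=0$, and solve \eqref{ham} on $[0,\tau]$ with $u_\tau=0$ and $\zeta(0)=(0,\mu)$. Then $x(0)=0$ and $\lambda(\tau)=0$, so \eqref{key} gives $\int_0^\tau|z|^2\,dt=0$. Hence $\dot\lambda=-A^\tp\lambda$, and $\mu=\lambda(0)=0$.

\emph{Change of coordinates.} Since $\Omega H$ is symmetric, $\Sigma$ is symplectic, meaning that $\Sigma^\tp\Omega\Sigma=\Omega$. Any symplectic $W$ has inverse $\bmat{W_{22}^\tp&-W_{12}^\tp\\-W_{21}^\tp&W_{11}^\tp}$. The $(2,1)$ block of $\Sigma\Sigma^{-1}=I$ therefore shows that $M:=\Sigma_{22}^{-1}\Sigma_{21}$ is symmetric. So $W:=\Sigma\bmat{I&0\\-M&I}$ is symplectic with $W_{21}=0$, which forces
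\[
W=\bmat{\Sigma_{22}^{-\tp}&\Sigma_{12}\\0&\Sigma_{22}},\qquad
W^{-1}=\bmat{\Sigma_{22}^\tp&-\Sigma_{12}^\tp\\0&\Sigma_{22}^{-1}}.
\]
Let $\tilde H,\tilde G$ be the matrices $H,G$ of the quadruple $(A,\tilde B,\tilde C,D)$. We claim that
\[
\tilde G=W^{-1}G,\qquad\tilde H=W^{-1}HW.
\]
By definition, $D_0^\tp\tilde C=D_0^\tp C-B_0^\tp M$, $P\tilde C=PC\Sigma_{22}^{-\tp}$, and $D_\tau^\tp\tilde C=D_\tau^\tp C\Sigma_{22}^{-\tp}$. The claim for $\tilde G$ follows at once. Since $\Sigma$ commutes with $H$, the top row of $W^{-1}HW$ is
\[
\bmat{H_{11}-H_{12}M&H_{12}}=\bmat{A-B_0D_0^\tp\tilde C&-B_0B_0^\tp}.
\]
By triangularity, its $(2,1)$ block is $\Sigma_{22}^{-1}H_{21}\Sigma_{22}^{-\tp}=-\tilde C^\tp P\tilde C$. Its $(2,2)$ block is minus the transpose of its $(1,1)$ block, because $\Omega W^{-1}HW=W^\tp\Omega HW$ is symmetric. This proves the claim.

Define the symmetric matrix $\tilde X:=\Xi+M$ and the gain $\tilde F:=-(\tilde B^\tp\tilde X+D^\tp\tilde C)$. By \eqref{psi}, $W^{-1}\bmat{I\\X}=\bmat{I\\ \tilde X}\Psi$. Using $W^{-\tp}\Omega W^{-1}=\Omega$, we get
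\[
\tilde F_0=-(D_0^\tp C+B_0^\tp\Xi),\qquad\tilde F_\tau=-\tilde G^\tp\Omega\bmat{I\\ \tilde X}=F_\tau\Psi^{-1}.
\]
Multiply the second identity in \eqref{hamare} by $W^{-1}$ on the left and by $\Psi^{-1}$ on the right:
\[
\tilde H\bmat{I\\ \tilde X}+\tilde G\tilde F_\tau=\bmat{I\\ \tilde X}\Psi(A+BF)\Psi^{-1}.
\]
The top row says that $A+\tilde B\tilde F=\Psi(A+BF)\Psi^{-1}$, which is Hurwitz. The bottom row is then the Riccati equation of $(A,\tilde B,\tilde C,D)$. This proves existence, and also $x(t+\tau)=\Psi^{-1}\tilde x(t)$.

\emph{Transforms.} Let $v(t):=u_\tau(t+\tau)=\tilde F_\tau\tilde x(t)$ and $\psi(t):=\Sigma^{-1}\zeta(t+\tau)=\bmat{I\\ \Xi}\tilde x(t)$. Then $\dot\psi=H\psi+\Sigma^{-1}Gv$ and $\psi(0)=\zeta(0)$. Transform this equation and \eqref{ham}, use $u_\tau=e^{-s\tau}v$, and subtract:
\[
\zeta=\bmat{I\\ \Xi}\tilde x-\Pi v.
\]
Multiplying by $-\bmat{D_0^\tp C&B_0^\tp}$ and by $\bmat{C_y&0}$ gives the values of $u_0$ and $C_yx$ stated in \eqref{form}.
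\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Optimality.}
By Lemma~\ref{lem:param}, we must minimize $\|\Phi_zD_{21}\|_2^2$ over responses. Block column $i$ of a response vanishes outside the rows $\di$, and on those rows \eqref{resp} reads
\[
(sI-A_{\di\di})\Phi_{x,\di i}=B_{2,\di\di}\Phi_{u,\di i}-L_{\di i}.
\]
Suppose the cost is finite. By (H1), for each $d\in\mathbb R^{p_i}$ the pair $(\Phi_{x,\di i}d,\Phi_{u,\di i}d)$ is a trajectory of the quadruple in \eqref{control} that is admissible from $x_0=-L_{\di i}d$. Moreover, $\|\Phi_zD_{21}\|_2^2$ is the sum of the output energies of these trajectories over all $i$ and all columns $d$ of $D_{21,ii}$.

Define $\Phi^\star$ by taking the minimizer of Lemma~\ref{lem:lq} for every $i$ and $d$. This is possible because the minimizer is linear in $x_0$. Exponential decay puts $\Phi^\star$ in $\Hinf$. A strict descendant $j$ starts at rest and has no input before time $\tau$, so both $u_j$ and $x_j$ vanish on $[0,\tau)$. Hence $\Phi^\star$ lies in $\St$ and is a response. Summing \eqref{pyth} gives
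\begin{equation}\label{total}
\|\Phi_zD_{21}\|_2^2=\sum_{i=1}^N\tr\bigl((L^iD_{21,ii})^\tp\,\Xi^i_{ii}\,L^iD_{21,ii}\bigr)+\|(\Phi_z-\Phi_z^\star)D_{21}\|_2^2.
\end{equation}
So $\Phi^\star$ is optimal. The columns of $D_{21,ii}$ span $\mathbb R^{p_i}$, so by Lemma~\ref{lem:lq} it is the only optimum. From here on we write $\Phi$ for $\Phi^\star$.

\paragraph{The controller.}
Fix $i$ and a strict descendant $j$. Agent $j$ evolves freely on $[0,\tau]$, and $x(\tau)=\Psi^{-1}x_0$ for every $x_0$. Thus $(\Psi^{-1}x_0)_j=e^{A_{jj}\tau}(x_0)_j$ for every $x_0$, and Lemma~\ref{lem:form} gives $x_j(t+\tau)=e^{A_{jj}\tau}\tilde x_j(t)$. For $x_0=-L_{\di i}d$, this means that $x_j=(\Theta^i\tilde x)_j$ in the Laplace domain.

Let $\xi:=-(sI-\bar A-\tilde B\tilde F)^{-1}\bar L\one_p$. Copy $i$ of $\xi$ is supported on the rows $\di$ and block column $i$, where it is the map $d\mapsto\tilde x$. Collecting the last identity and \eqref{form} over all $i$, we obtain
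\begin{equation}\label{cols}
\Phi_u=\one_m^\tp\bar\Lambda\bar\Pi_u\tilde F\xi,\qquad
\Phi_y=I+(C_2\one_n^\tp\bar\Theta-\one_p^\tp\bar\Pi_b\tilde F)\xi.
\end{equation}
We have $\one_pC_2=\bar C\one_n$. We also have $\bar L\one_p\one_p^\tp\bar\Pi_b=\bar L\bar\Pi_b$, because in copy $i$ the nonzero columns of $\bar L$ and the nonzero rows of $\bar\Pi_b$ all carry the label $i$. So the state matrix $A_K$ of \eqref{Kopt} satisfies
\[
(sI-A_K)\xi=-\bar L\one_p-\bar L\one_p(\Phi_y-I)=-\bar L\one_p\Phi_y.
\]
The right side of \eqref{Kopt} is therefore $\Phi_u\Phi_y^{-1}$, which is the optimal controller by Lemma~\ref{lem:param}.

\paragraph{The Youla parameter.}
Let $\chi:=(sI-\bar A)^{-1}(\bar B\bar\Pi_u\tilde F\xi-\bar L\one_p)$. Since $A$ and $B_2$ are block-diagonal, \eqref{resp} and \eqref{cols} show that copy $i$ of $\chi$ holds block column $i$ of $\Phi_x$, with the factor $e^{-s\tau}$ removed from the strict descendants. Hence
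\[
F_d\Phi_x=\one_m^\tp\bar\Lambda\bar F_d\chi,\qquad\bar L\bar C\chi=\bar L(\bar C-\bar\Pi_b\tilde F)\xi.
\]
The second equation follows from \eqref{form}, as $\bar L\bar C$ reads only block $i$ of copy $i$. With $a:=\xi-\chi$, it says that $\bar L\bar Ca-\bar L\bar\Pi_b\tilde F\xi=0$. Add this zero to the right side of each of the identities
\[
sa=\bar Aa+(\tilde B-\bar B\bar\Pi_u)\tilde F\xi,\qquad s\xi=(\bar A+\tilde B\tilde F)\xi-\bar L\one_p.
\]
The results are the state equations of \eqref{Qopt}, with state $(a,\xi)$. Its output is
\[
\one_m^\tp\bar\Lambda(\bar\Pi_u\tilde F\xi-\bar F_d\chi)=\Phi_u-F_d\Phi_x,
\]
which is the optimal Youla parameter by Lemma~\ref{lem:param}. \qed

\section{Proof of Theorem~\ref{thm:cost}}\label{app:cost}

Let $\Phi$ be the response of $\cK$. By \eqref{Qinv}, $\Phi_z-\Phi_z^\star=\cT_{12}(\cQ-\cQ_\opt)$. If $J(\cK)$ is finite, the formula follows from \eqref{sep} and \eqref{total}. Otherwise both sides are infinite, since $\Phi_z^\star\in\Htwo$.

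By \eqref{pyth}, $r^\tp\Xi^i_{ii}r$ is the least output energy when Agent $i$ starts at $r$ and its strict descendants start at rest. An admissible trajectory remains admissible if $\tau$ is reduced. It also remains admissible if edges are added and the new descendants stay at rest. This proves monotonicity. Finally, $\tau=0$ gives $\Sigma=I$ in \eqref{psi}, so $\Xi^i=X^i$. \qed

\end{document}
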